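# The length of solution horizons in random decision trees

Claude

*Autonomous unpublished manuscript*

We determine the length of solution horizons, and the further time needed to discover them, for discounted problems whose decision network is a $b$-ary tree with independent costs drawn from one continuous distribution on $[0,1]$ whose support contains both endpoints. Let $\alpha$ be the discount factor, $T=1/(1-\alpha)$, and $\Delta$ the cost difference between the two best first decisions. As $\alpha\uparrow1$, the minimal solution horizon is $T\ln(\ln T/(\theta\Delta))+o(T)$ in probability, where $\theta$ is an explicit constant. The earliest time at which the first decision can be certified is $T\ln(T/\Delta)+o(T)$. A forward algorithm that is allowed a vanishing probability of error discovers the solution horizon to within any fixed fraction of $T$. Ranking decisions by conditional expected cost requires only order $T$ periods, and no rule can do with a smaller order.

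*Key words:* Infinite horizon optimization, solution horizons, forecast horizons, forward algorithms, branching random walk.

## Introduction

A planner with an indefinite future usually solves a finite horizon problem and implements its first decision. A *solution horizon* is a time beyond which every such truncation gives the first decision of the infinite horizon optimum. A *forecast horizon* is a time whose data prove that decision optimal, whatever comes later [8]. The first measures how far one needs to look. The second measures how far one must look to know it.

In [6], solution horizons are shown to exist for discounted problems with a unique optimum. In [7], Bean and Smith identify weak reachability as the condition for their discovery, and give a forward algorithm based on stopping sets. They introduce this condition in part to cover trees, where a path that leaves the optimum can never rejoin it. Minimal forecast horizons are computed for lot sizing in [9], and solvability without uniqueness is studied in [10] and [17]. These results say when a procedure stops. They do not give the size of the solution horizon, or the amount by which discovery overshoots it, although [7] points out that such overshoot is usual.

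This paper answers both questions for the random tree. Each state has $b\ge2$ decisions, and the costs are independent with a common continuous distribution of bounded support, scaled to span $[0,1]$. Write $H$ and $H^*$ for the minimal solution and forecast horizons. We prove that, as $\alpha\uparrow1$,

$$H=T\ln\frac{\ln T}{\theta\Delta}+o_P(T),\qquad H^*=T\ln\frac T\Delta+o_P(T),$$

where $o_P(T)/T\to0$ in probability and $\Delta$ has a positive limit in distribution. Thus $H\sim T\ln\ln T$, the ratio $H^*/H$ diverges, and the overshoot $H^*-H$ is deterministic up to $o_P(T)$.

The double logarithm is caused by rare reversals. Apart from a common shift, truncation at $n$ raises the cost of each first decision by about $\alpha^n(\ln T)/\theta$ at most horizons. Occasionally this excess nearly vanishes for one decision. Such an event can make the second best decision appear best, until $\alpha^n\ln T$ falls below $\theta\Delta$.

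Random trees are a standard model for search [15, 20], and their path costs form a branching random walk [21]. For a fixed discount, the optimal cost solves a recursive distributional equation of the type studied in [2, 4]. The closest work concerns branching processes with decreasing variance, of which discounting is an instance. In [12], [18] and [19], the optimal value at a single horizon is located. The logarithmic correction in [18] corresponds to the typical excess above. In [16], the value reached by beam search is analyzed. Without discounting, logarithmic fluctuations of the minimum over time are found in [13]. To locate $H$ we need something these papers do not provide: a comparison of all finite horizon values with the realized infinite horizon value, on the shrinking scale $\alpha^n$.

Section 1 states the problem. Section 2 makes this comparison by means of a Markov chain of thresholds. Section 3 derives the horizons and the stopping rules. Section 4 concludes.

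## 1. Random decision trees

### 1.1. Problem statement

The decision network is the infinite rooted tree in which every state has $b\ge2$ successors. The level of a state $s$ is $|s|$, and the arc into $s$ has cost $c(s)$. An infinite path $(s^0,s^1,\dots)$ from the root costs $\sum_{k\ge1}\alpha^{k-1}c(s^k)$. The following holds throughout.

**Assumption 1.** The costs are independent and identically distributed. Their law does not depend on $\alpha$ and has no atoms. The least and greatest points of its support are $0$ and $1$.

Let $U_i$ be the least cost of an infinite path with first decision $i$, and let $U_{i,n}$ be the least cost of such a path of length $n$. Let $J$ and $J_n$ be the minimizing decisions, which are almost surely unique. Let $\Delta$ and $\Delta_n$ be the differences between the two smallest $U_i$ and between the two smallest $U_{i,n}$. Define

$$H=\min\{n: J_k=J\text{ for all }k\ge n\}.$$

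Let $H^*$ be the least $n$ such that $J$ remains optimal under every assignment of costs in $[0,1]$ beyond level $n$. Let $\mathcal F_n$ denote the costs through level $n$.

Put $\kappa(t)=\ln(bEe^{-tc})$. The function $\kappa(t)-t\kappa'(t)$ decreases strictly from $\ln b$ to $-\infty$, because there is no atom at $0$. We denote its zero by $\theta$. For uniform costs and $b=2$, $\theta\approx5.26$.

We write $\varepsilon=1/T$ and $L=T^{1/3}$, and always take $T$ large. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They may depend on $b$, the cost law and any parameter declared fixed, but not on $T$. The notation $A\lesssim A'$ means $A\le(\ln T)^CA'$.

### 1.2. Optimal values

Set $X(s)=\theta c(s)+\kappa(\theta)$. Then

$$bEe^{-X}=1,\qquad bE[Xe^{-X}]=0, \tag{1}$$

and the least point of the support of $X$ is $\kappa(\theta)<0$. Replacing $c$ by $X$ multiplies cost differences between paths of equal length by $\theta$. We use the costs $X$ until the end of Section 2.

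Let $f(s)$ be the discounted cost of the path to $s$. Let $V(s)$ be the least cost of an infinite path from $s$, discounted to $s$, and let $V$ be its value at the root. Let $V_n=\min_{|s|=n}f(s)$, attained at the state $s_n$. Define

$$m=EV,\qquad \mu=\varepsilon m,\qquad R(s)=m-V(s),\qquad R=m-V,\qquad u(x)=P(R\ge x).$$

Clearly $|m|,|R|\le CT$. By the principle of optimality,

$$R=\max_{i\le b}(\alpha R_i-X_i+\mu), \tag{2}$$

where the $R_i$ are independent copies of $R$, independent of the $X_i$.

**Lemma 1.**

(a) $E|R|\le C$.

(b) *For $x\ge0$, $u(x)\le Ce^{-\gamma x}$ and $P(R\le-x)\le C\exp(-e^{\gamma x})$.*

(c) $|\mu|\le CL^{-2}$.

(d) *$u(x+1)\ge\gamma u(x)$ for $x\le\gamma T$.*

**Proof.** (a) This is the argument of Dekking and Host [11]. Taking expectations in $R\ge\alpha\max(R_1,R_2)-C$ gives $E|R_1-R_2|\le C$. Since $ER=0$, Jensen's inequality gives (a).

(b) Iterating (2) gives $R\ge\alpha^k\max_{|s|=k}R(s)-Ck$. Choose $C_0$ with $P(|R|\ge C_0)\le1/4$. Then $P(R\le-C_0-Ck)\le4^{-b^k}$, which is the second bound. Suppose $k\le T$, $x\ge0$ and $u(x)\ge b^{-k}$. Since $\alpha^k\ge1/4$, we have $R\ge x/4-Ck$ with probability at least $1-1/e$. Hence $x\le4(Ck+C_0)$. As $R\le CT$, the first bound follows.

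(c) Let $S(s)$ be the undiscounted sum of $X$ along the path to $s$. Summation by parts shows that a path costs $\varepsilon\sum_{k\ge1}\alpha^{k-1}S(s^k)$. By (1), $\sum_{|s|=k}e^{-S(s)}$ is a martingale of mean one. Hence $P(\inf_sS(s)\le-x)\le e^{-x}$, and $m\ge-1$.

Jaffuel [14] proves that, under (1) and moment conditions that hold for bounded costs, there is a constant $C$ such that with positive probability some infinite path has $S(s^k)\le Ck^{1/3}$ for all $k$. That path costs at most $CL$ by Jensen's inequality. With (a), this gives $m\le CL$.

(d) Put $h=|\kappa(\theta)|/4$. If $x\le\gamma T$ and $X\le-2h$, then $(x+X-\mu)/\alpha\le x-h$. So (2) gives $u(x)\ge P(X\le-2h)u(x-h)$, and we iterate a bounded number of times. $\square$

Put $\psi(x)=e^xu(x)$. By (a), (d) and monotonicity of $u$, the ratio $\psi(x+h)/\psi(x)$ is bounded above and below for bounded $h$ and $x\le\sqrt T$. We use this without comment. Also,

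$$\gamma e^x\le\psi(x)\le1\quad(x\le0),\qquad e^{-C(1+x)}\le\psi(x)\le e^x\quad(0\le x\le\sqrt T). \tag{3}$$

## 2. Thresholds

The quantity that governs solution horizons is the rescaled truncation error

$$G_n=m+\alpha^{-n}(V_n-V).$$

We shall show that it is usually close to $\ln T$, never much larger, and occasionally close to $0$.

### 2.1. The threshold chain

Assign a number $x$ to the root, and give each state the *threshold*

$$x(s)=m+\alpha^{-|s|}(f(s)-m+x). \tag{4}$$

A state with threshold $y$ passes the threshold $y'=(y+X-\mu)/\alpha$ along an arc of cost $X$. Call $s$ *successful* if $R(s)\ge x(s)$. By (2), a state is successful exactly when one of its successors is. When $x=R$, the least threshold at level $n$ is $G_n$.

If the root is successful, select one of its successful successors uniformly at random, and continue in the same way. Let $x_0=x,x_1,\dots$ be the thresholds along the selected path. Let $\mathbf P_x$ be their law given $R\ge x$.

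Put $p(x)=Eu(x')$, so that $u=1-(1-p)^b$. A successful successor is selected with probability

$$w(x)=\frac{u(x)}{bp(x)}=\frac1b\sum_{j<b}(1-p(x))^j.$$

We have $\max(1/b,1-u)\le w\le1$, and hence $e^{-Cu}\le w\le1$. Given the selected arc and its cost, the subtree below it is conditioned only on being successful. Thus $(x_j)$ is a Markov chain, in which the arc cost has law $bw(x)u(x')P(X\in\cdot)/u(x)$.

We now apply the usual many-to-one change of measure [21]. Let $\xi_j$ be independent with law $be^{-t}P(X\in dt)$. By (1) they are centered, and they are bounded and have no atoms. Put $S_k=\xi_1+\dots+\xi_k$. Under $P$, define $x_{j+1}=(x_j+\xi_{j+1}-\mu)/\alpha$. Then

$$x_k=x+S_k+D_k,\qquad D_k=\sum_{j=1}^k(\varepsilon x_j-\mu).$$

Multiplying the transition weights gives, for a bounded stopping time $\tau$ and an event $\mathcal A$ determined by time $\tau$,

$$\mathbf P_x(\mathcal A)=\frac1{\psi(x)}E\Big[1_{\mathcal A}\,e^{-D_\tau}\psi(x_\tau)\prod_{j<\tau}w(x_j)\Big]. \tag{5}$$

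If $k\le T$, and either $|x_j|\le M$ for all $j\le k$ or $|x+S_j|\le M$ for all $j\le k$, then

$$|D_k|\le4k(\varepsilon M+|\mu|). \tag{6}$$

In the second case this follows from $\alpha D_{j+1}=D_j+\varepsilon(x+S_{j+1})-\mu$. In particular, $D$ is bounded over $O(L^2)$ steps at heights $O(L)$. Let $B$ be a constant bounding $|x_{j+1}-x_j|$ whenever $x_j\ge-T$ and $u(x_j)>0$.

We use Donsker's invariance principle and four known estimates, valid for both $S$ and $-S$. For $y,z\ge0$,

$$P(\min_{j\le k}S_j\ge-y)\le C(1+y)k^{-1/2}, \tag{7}$$

$$P(\min_{j\le k}S_j\ge-y,\ S_k\le z-y)\le C(1+y)(1+z)^2k^{-3/2}, \tag{8}$$

$$P(\max_{j\le k}|S_j|\ge y)\le2e^{-\gamma y^2/k}. \tag{9}$$

For (7) and (8) see [3, Section 2], while (9) is Hoeffding's inequality. The ballot theorem of [1] gives a constant $a_0$ such that, for fixed $\Lambda$, large $k$ and $0\le y\le\Lambda\sqrt k$,

$$P(S_j>0\text{ for }0<j<k,\ y\le S_k<y+a_0)\ge\gamma(1+y)k^{-3/2}. \tag{10}$$

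Let $\zeta$ be the first time at which $x_j<-5\ln T$.

**Lemma 2.** *If $x\ge-\ln T$ and $u(x)>0$, then $\mathbf P_x(\zeta\le T^2)\le CT^{-3}$ and $\mathbf E_x[e^{-x_j};\zeta>j]\le C+(3/4)^jT$.*

**Proof.** We have $\mathbf E_ye^{-x_1}=E[u(y')e^{-y'}]/p(y)$. For $-5\ln T\le y\le-C$, Lemma 1(a) gives $p(y)\ge3/4$, and (1) gives $Ee^{-y'}=(1+o(1))e^{-y}/b$. For $y\ge-C$, $x_1$ is bounded below. Hence

$$\mathbf E_ye^{-x_1}\le\tfrac34e^{-y}+C\qquad(y\ge-5\ln T).$$

Iteration proves the second claim. It also gives $\mathbf E_xe^{-x_{j\wedge\zeta}}\le T+Cj$, and Markov's inequality proves the first. $\square$

### 2.2. The tail of the optimal value

**Lemma 3.** *There is a constant $C_1$ with the following property. Fix $\Lambda$. Suppose $d\ge0$, $x\ge C_1\ln(2+d)$, $x+d\le\sqrt T$ and $d^2(\varepsilon(x+d)+L^{-2})\le\Lambda$. Then*

$$\gamma\psi(x)\le\psi(x+d)\le C(1+d)\psi(x).$$

**Proof.** We may assume $d$ is large. Put $k=\lceil d^2\rceil$. Summing (10) shows that, with probability at least $\gamma/d$, the walk $S$ reaches $d$ within $k$ steps without becoming negative. Start at $x$ and stop at that passage time. On this event $D$ is bounded by (6). By Lemma 1(b),

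$$\prod w(x_j)\ge\exp(-Cd^2e^{-\gamma x})\ge\gamma$$

if $C_1$ is large. Now (5) gives $1\ge\gamma\psi(x+d)/(d\psi(x))$.

For the other inequality, start at $x+d$. With probability at least $\gamma$, the walk $S$ reaches $-d$ within $k$ steps without exceeding $d$. The same argument gives $1\ge\gamma\psi(x)/\psi(x+d)$. $\square$

Put $K=C_1\ln T$, taking $C_1\ge3$ so large that $u(K/2)\le C/T$.

**Lemma 4.** *For fixed $\Lambda$ and $0\le y\le\Lambda L$, we have $1+y\lesssim\psi(y)\lesssim1+y$.*

**Proof.** By (3), $1\lesssim\psi\lesssim1$ on $[0,2C_1\ln\ln T]$. Lemma 3, applied at the right endpoint, extends this to $[0,K]$. Applied at $K$ and above, it gives the upper bound. It also gives $\psi(x)\lesssim\psi(y)$ whenever $0\le y\le\Lambda L$ and $x\le y+B$.

It remains to prove the lower bound for $y\ge K$. Start at $0$, and let $\tau$ be the smaller of $\lceil y^2\rceil$ and the first time that $x_j>y$. On $\{\zeta>\tau\}$, $D$ is bounded up to time $\tau$. Lemma 2 and (5) therefore give

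$$\tfrac12\le\mathbf P_0(\zeta>\tau)\lesssim\psi(y)P(\zeta>\tau).$$

On this event, $S$ stays above $-6\ln T$ either for $\lceil y^2\rceil$ steps or until it reaches $y/2$. By (7) and optional stopping, this has probability at most $C(\ln T)/y$. $\square$

### 2.3. High and low thresholds

Call $x$ *admissible* if $-\ln T\le x\le L\ln^2T$.

**Lemma 5.** *Fix $\Lambda$. Uniformly over admissible $x$ and $T^{3/4}\le n\le T^2$:*

(a) $\mathbf P_x(x_n\le\Lambda\ln T)\lesssim1/T$.

(b) *$\mathbf P_x(x_n\ge zL)\le Ce^{-\gamma z}$ for $z\ge0$, with constants independent of $\Lambda$.*

**Proof.** (a) Put $k=\lfloor L^2/\ln^2T\rfloor$. We claim that, for $y\ge-5\ln T$,

$$\mathbf P_y(x_k\le\Lambda\ln T,\ \zeta>k)\lesssim(1+e^{-y})/T. \tag{11}$$

First let $y\le L$. On the event in (11), $D_k\ge-C$ and $\psi(x_k)\lesssim1$. By (9), $\max_{j\le k}|S_j|\le L/2$ except with probability $2e^{-\gamma\ln^2T}$. Outside this exception $D$ is bounded, so (8) applies. Thus (5) bounds the left side of (11) by

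$$\frac{(\ln T)^C(1+\max(y,0))}{k^{3/2}\,\psi(y)}.$$

Lemma 4 and (3) give (11).

If $y>L$, the chain must enter $[L-B,L]$ and then fall to $\Lambda\ln T$ within $k$ steps. Apply (5) from the entry point up to the end of this fall. The weight is $\lesssim1$, and the fall requires $\max_{j\le k}|S_j|>L/2$. So (9) gives (11) in this case too.

Apply (11) at time $n-k$ and average using Lemma 2. This proves (a).

(b) By Lemma 1(c), choose a constant multiple $a$ of $L$ such that $\varepsilon y-\mu\ge2L^{-2}$ for $y\ge a-B$. Start at $y\ge a$, and let $\tau$ be the first time below $a$. Apply (5) to the sure event at time $\tau\wedge k$ and let $k\to\infty$. Since $\psi$ is bounded for each $T$, this gives

$$\psi(y)\le C\psi(a)E[e^{-\tau/L^2};\tau<\infty].$$

We have $S_\tau\le a-y$, and $\exp(-\gamma S_j/L-j/L^2)$ is a supermartingale for small $\gamma$. Hence

$$\psi(y)\le C\psi(a)e^{-\gamma(y-a)/L}\qquad(y\ge a). \tag{12}$$

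Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Where $u(y)>0$, put $g(y)=\chi(y/a)\psi(a)/\psi(y)$. By (5),

$$\mathbf E_yg(x_1)\le(1-L^{-2})\frac{\psi(a)}{\psi(y)}E\chi(x_1/a).$$

The last expectation equals $\chi(y/a)$ unless $a-B\le y\le2a+B$. In that range it differs from $\chi(y/a)$ by at most $CL^{-2}$, by Taylor's formula and $E(x_1-y)=O(L^{-2})$. Also $\psi(a)/\psi(y)\le C$ there, by Lemma 3. Consequently

$$\mathbf E_yg(x_1)\le(1-L^{-2})g(y)+CL^{-2}.$$

Lemma 3, used in steps of length $L/\ln T$, gives $g(x)\le\exp(C\ln^3T)$ for admissible $x$. Therefore $\mathbf E_xg(x_n)\le C$ for $n\ge T^{3/4}$. Now (12) and Markov's inequality prove (b). $\square$

**Lemma 6.** *Fix $0<\eta<1/3$. Uniformly over admissible $x$:*

(a) *$\mathbf P_x(x_n\le\eta\ln T)\ge T^{-1-o(1)}$ for $\eta T\le n\le T$.*

(b) *$\mathbf P_x(x_n\le\eta\ln T\text{ for some }n\in[\eta T,2\eta T])\ge T^{-o(1)}$.*

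**Proof.** By Lemma 5 there is a constant $\Lambda$ such that

$$\mathbf P_x(2K\le x_j\le\Lambda L)\ge\tfrac12\qquad(T^{3/4}\le j\le T). \tag{13}$$

Put $k=\lfloor L^2\rfloor$ and $k'=\lfloor\ln^2T\rfloor$. Let $y\in[K/2,2K]$. With probability at least $\gamma$, the walk $y+S_j$ stays in $[\frac\eta4\ln T,4K]$ for $k'$ steps and ends below $\frac\eta2\ln T$. On this event $D$ is bounded and $\prod w(x_j)\ge1/2$. By (5) and Lemma 4,

$$\mathbf P_y(x_{k'}\le\eta\ln T)\gtrsim1\qquad(K/2\le y\le2K). \tag{14}$$

(a) Let $2K\le y\le\Lambda L$. Apply (10) to the reversed walk $S_{k-j}-S_k$. With probability at least $\gamma y/T$, the walk $y+S_j$ stays above $K-a_0$ for $k$ steps and ends in $(K-a_0,K]$. By (9) we may also require $\max|S_j|\le CL\sqrt{\ln T}$, at a loss of $T^{-2}$.

On the resulting event, (6) gives $|D_j|\le C\sqrt{\ln T}$. Hence all $x_j\ge K/2$, and $\prod w(x_j)\ge\gamma$. By (5) and Lemma 4,

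$$\mathbf P_y(K/2\le x_k\le2K)\ge T^{-1-o(1)}.$$

Combine this with (13) at time $n-k-k'$ and with (14).

(b) Again let $2K\le y\le\Lambda L$. With probability at least $\gamma$, the walk $y+S_j$ falls below $K$ within $k$ steps without exceeding $(\Lambda+1)L$. Stop it at that time. By (5), Lemma 4 and (14), the chain started at $y$ reaches $\eta\ln T$ or less within $k+k'$ steps with probability at least some $r\gtrsim1/L$.

The interval $[\eta T,2\eta T]$ contains at least $\gamma L$ disjoint blocks of length $k+k'$. Let $q$ be the probability in (b). By (13), each block begins in $[2K,\Lambda L]$, with no earlier visit in the interval, with probability at least $1/2-q$. Summing over the block of the first visit, either $q\ge1/2$ or $q\ge\gamma Lr(1/2-q)$. Hence $q\gtrsim1$. $\square$

### 2.4. Value convergence

Put $N=\lceil2T\ln\ln T\rceil$, and let $I$ be the set of integers in $[T,N+2T]$.

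**Theorem 7** (truncation error). *Fix $0<\delta\le1/10$. Under Assumption 1, there is $\gamma>0$ such that, for large $T$, each of the following holds with probability at least $1-T^{-\gamma}$.*

(a) *$G_n\ge-\delta\ln T$ for all $n\le T^2$.*

(b) *$G_n\le(1+\delta)\ln T$ for all $n\in I$.*

(c) *$G_n>(1-\delta)\ln T$, for any one prescribed $n\in I$.*

(d) *$G_n\le\delta\ln T$ for some $n$ in any one prescribed subinterval of $[T,N+2T]$ of length $\delta T$.*

**Proof.** (a) Since $V\le f(s_n)+\alpha^n(m-R(s_n))$, we have $G_n\ge R(s_n)$. The state $s_n$ is determined by $\mathcal F_n$, so $R(s_n)$ has the law of $R$. Apply Lemma 1(b) and sum over $n$.

For the other parts, let $\mathcal X$ consist of the multiples of $(\ln T)^{-3}$ in $[-\ln T,\ln T]$. It has $O(\ln^4T)$ points. Except with probability $CT^{-\gamma}$, $R$ lies between two adjacent points of $\mathcal X$. By (4), using either of them as root threshold in place of $R$ changes the thresholds at any level in $I$ by at most $1$.

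(c) For $x\in\mathcal X$, let $\mathcal E_x$ be the event that $x(s_n)\le(1-\delta)\ln T+1$ and no other state of level $n$ is successful. If $G_n\le(1-\delta)\ln T$, then $\mathcal E_x$ occurs for the first grid point $x>R$.

The event $\mathcal E_x$ does not depend on the subtree below $s_n$. Given $\mathcal E_x$, the state $s_n$ is therefore successful with probability $\gtrsim T^{-(1-\delta)}$, by Lemma 4. If it is successful, the selected path passes through it. Lemma 5(a) gives

$$P(\mathcal E_x)\lesssim T^{1-\delta}\,\mathbf P_x(x_n\le\ln T)\lesssim T^{-\delta}.$$

Summing over $\mathcal X$ proves (c).

(b) Put $\eta=\delta/20$. Fix $x\in\mathcal X$ and a level $\ell\in[T/2,N+2T]$. Call a state of level $\ell$ *good* if $2\ln T<x(s)\le L\ln^2T$, and put

$$Z=\sum_{s\text{ good}}u(x(s)).$$

By Lemma 5, the probability that $R\ge x$ and the selected state at level $\ell$ is not good is $\lesssim1/T$. Given $\mathcal F_\ell$, some good state is successful with probability at most $Z$. Therefore

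$$P(R\ge x,\ Z<T^{-\eta})\le2T^{-\eta}. \tag{15}$$

Condition on $\mathcal F_\ell$ with $Z\ge T^{-\eta}$. Lower the threshold of every good state by $h=(1+2\eta)\ln T$, and carry out the selection separately in each of their subtrees. These trials are independent and their starting thresholds are admissible. Lemma 3 gives

$$u(x(s)-h)\gtrsim e^hu(x(s)).$$

Let $\eta T\le k\le3\eta T$. By Lemma 6(a), the probability that no trial yields a threshold at most $\eta\ln T$ after $k$ steps is at most

$$\exp(-Ze^hT^{-1-o(1)})\le\exp(-T^{\eta-o(1)}).$$

Undoing the shift raises such a threshold by $\alpha^{-k}h\le e^{4\eta}h$.

Take the union of these exceptional events and those of (15) over $x\in\mathcal X$, over the $O(\ln\ln T)$ levels $\ell$ that are multiples of $\lceil\eta T\rceil$, and over $k$. Its probability is at most $T^{-\gamma}$. Every $n\in I$ has the form $\ell+k$. Using the last grid point $x\le R$, we obtain

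$$G_n\le\eta\ln T+e^{4\eta}h+1\le(1+\delta)\ln T.$$

(d) Choose $\ell\ge T/2$ so that $[\ell+\eta T,\ell+2\eta T]$ lies in the prescribed interval. Repeat the proof of (b) with $h=2\eta\ln T$, using Lemma 6(b). All trials fail with probability at most $\exp(-Ze^hT^{-o(1)})\le\exp(-T^{\eta-o(1)})$. Otherwise some $n$ in the interval has $G_n\le\eta\ln T+e^{4\eta}h+1\le\delta\ln T$. $\square$

**Corollary 8.** *$\sup_{n\ge N}\alpha^n|G_n|\to0$ in probability.*

**Proof.** Since $|G_n|\le CT$, only $n\le2T\ln T$ matters. Note that $\alpha^N\ln T\to0$, so Theorem 7(a) gives the lower bound.

Let $G_k^{(\ell)}$ be the truncation error of the subtree below $s_\ell$, which is distributed as the whole tree. Continuing optimally for $k$ steps from $s_\ell$ gives

$$\alpha^{\ell+k}G_{\ell+k}\le\alpha^\ell(G_\ell-R(s_\ell))+\alpha^{\ell+k}G_k^{(\ell)}.$$

Consider the $O(\ln T)$ levels $\ell=N+j\lceil T\rceil\le2T\ln T$, $j\ge0$. With probability tending to one, all of them satisfy $R(s_\ell)\ge-\ln T$ and $G_k^{(\ell)}\le2\ln T$ for $\lceil T\rceil\le k\le2\lceil T\rceil$. Then

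$$\alpha^{\ell+k}G_{\ell+k}\le\alpha^\ell G_\ell+3\alpha^\ell\ln T.$$

Theorem 7(b) covers $N\le n\le N+\lceil T\rceil$. Summing a geometric series gives $\alpha^nG_n\le C\alpha^N\ln T$ for the remaining $n$. $\square$

## 3. Horizons and their discovery

We return to the original cost units for $U_i$, $U_{i,n}$, $\Delta$ and $\Delta_n$. A superscript $(i)$ refers to the subtree reached by first decision $i$. These $b$ subtrees are independent, and

$$\theta(U_{j,n}-U_{i,n})=\theta(U_j-U_i)+\alpha^n\big(G^{(j)}_{n-1}-G^{(i)}_{n-1}\big). \tag{16}$$

By Lemma 1(a), $\Delta$ is bounded in probability. So is $1/\Delta$, because the first costs have a fixed law without atoms and are independent of the subtrees.

### 3.1. Solution horizons

**Theorem 9.** *Under Assumption 1, as $\alpha\uparrow1$,*

$$H=T\ln\frac{\ln T}{\theta\Delta}+o_P(T).$$

**Proof.** Put $t^*=T\ln(\ln T/(\theta\Delta))$ and fix $0<\delta\le1/10$. All statements below hold with probability tending to one. In particular, $3T\le t^*\le N-T$.

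By Theorem 7(a), (b) and (16),

$$J_n=J\quad\text{if }T+1\le n\le N+1\text{ and }(1+2\delta)\alpha^n\ln T<\theta\Delta. \tag{17}$$

By Corollary 8, $J_n=J$ for all $n>N$. Since $\alpha^n\le e^{-n/T}$, we obtain $H\le t^*+2\delta T+1$.

For the lower bound, cover $[T,N]$ by $O(\ln\ln T)$ consecutive intervals of length $\delta T$. Fix one of them and a pair $i\ne j$. By Theorem 7(d), the interval contains a first $n$ with $G^{(j)}_n\le\delta\ln T$. This $n$ is independent of subtree $i$, so Theorem 7(c) gives $G^{(i)}_n>(1-\delta)\ln T$. The failure probability is at most $2T^{-\gamma}$. Hence such an $n$ exists for all intervals and all pairs simultaneously.

Now take $i=J$, take $j$ to be the second best decision, and take an interval inside $[t^*-6\delta T,t^*-4\delta T]$. By (16),

$$\theta(U_{j,n+1}-U_{i,n+1})<\theta\Delta-(1-2\delta)\alpha^{n+1}\ln T\le\theta\Delta\big(1-(1-2\delta)e^{4\delta}+o(1)\big)<0.$$

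So $J_{n+1}\ne J$, and $H>t^*-6\delta T$. Since $\delta$ is arbitrary, the theorem follows. $\square$

**Remark.** For fixed $t$, Theorem 7(b), (c) show that the single horizon $n=\lfloor T(\ln\ln T-t)\rfloor$ gives $J_n=J$ with probability tending to one. For large $t$ this horizon is nevertheless very likely to precede $H$. The final reversals are thus sporadic, and sampling a few horizons will miss them.

To identify the limit law we use a theorem of Alsmeyer, Biggins and Meiners [5]. For bounded nonlattice $X$ satisfying (1), it describes the nontrivial nonincreasing left-continuous solutions $\phi:[0,\infty)\to[0,1]$ of $\phi(t)=E\prod_{i\le b}\phi(te^{-X_i})$ with $\phi(0)=\phi(0+)=1$. They are $\phi(t)=Ee^{-\lambda tW}$, $\lambda>0$, for one positive random variable $W$ satisfying $W\overset d=\sum_ie^{-X_i}W_i$.

**Corollary 10.** *Let $X_i$, $W_i$ and $E_i$, $i\le b$, be independent, with the laws of $X$, of $W$ and of a standard exponential variable. Let $\Gamma$ be the difference between the two smallest of the numbers $X_i+\ln(E_i/W_i)$. Under Assumption 1, as $\alpha\uparrow1$, $\theta\Delta\to\Gamma$ and*

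$$H/T-\ln\ln T\to-\ln\Gamma\quad\text{in distribution.}$$

**Proof.** By Lemma 1, $R$ is tight and $\mu\to0$. Any subsequential limit $R^*$ therefore satisfies (2) with $\alpha=1$ and $\mu=0$, and so has no atoms. The cited theorem applies to $\phi(t)=P(e^{-R^*}\ge t)$. It shows that $-R^*$ has the law of $\ln(E_1/W_1)$ up to a constant shift. The numbers $\theta U_i$ equal $X_i-\alpha R^{(i)}$ up to a common shift, and shifts do not affect their differences. Apply Theorem 9. $\square$

### 3.2. Forward algorithms

For $r>0$, let the stopping set $\mathcal S_n(r)$ consist of the states of level $n$ whose original cost is within $r\alpha^n$ of the least at that level. The Forward Algorithm of [7] stops when all states in the current set share their first decision. Here this means $\Delta_n>r\alpha^n$. With $r=T$, every set contains the infinite horizon optimal state, as [7, Theorem 6] requires.

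**Theorem 11.** *Suppose Assumption 1 holds, and let $\alpha\uparrow1$.*

(a) *With $r=T$, the Forward Algorithm almost surely stops at $H^*$. Moreover*

$$H^*=T\ln\frac T\Delta+o_P(T),\qquad H^*-H=T\ln\frac{\theta T}{\ln T}+o_P(T).$$

(b) *Fix $0<\delta\le1/10$. Take $r=(1+5\delta)(\ln T)/\theta$, and examine only those horizons $n\ge2T$ that are multiples of $\lceil\delta T\rceil$. With probability tending to one, the algorithm stops in $[H,H+10\delta T]$, and so returns $J$.*

**Proof.** (a) The future least favorable to a decision has cost $1$ on all arcs beyond level $n$ in its branch, and cost $0$ on all other such arcs. Thus $n\ge H^*$ exactly when $\Delta_n\ge T\alpha^n$. Equality has probability zero, which proves the first claim.

By (16) and Corollary 8, $\sup_{n>N}|\Delta_n-\Delta|\to0$ in probability. For fixed $\delta>0$, with probability tending to one, the inequality $\Delta_n\ge T\alpha^n$ therefore fails at $n=\lfloor T\ln(T/\Delta)-\delta T\rfloor$ and holds at $n=\lceil T\ln(T/\Delta)+\delta T\rceil$. This locates $H^*$. Subtracting the formula of Theorem 9 gives the overshoot.

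(b) Only $O(\ln\ln T)$ horizons up to $N$ are examined. By Theorem 7(b), (c) and (16), with probability tending to one all of them satisfy

$$\theta|\Delta_n-\Delta|\le2\delta\alpha^n\ln T.$$

Stopping at such a horizon implies $\theta\Delta>(1+3\delta)\alpha^n\ln T$. By (17) and Corollary 8, this gives $n\ge H$. Conversely, the algorithm stops once $\theta\Delta>(1+7\delta)\alpha^n\ln T$. This happens by time $t^*+8\delta T+2$, and Theorem 9 completes the proof. $\square$

### 3.3. Decisions based on expected cost

The factor $\ln\ln T$ comes from judging each decision by its single best truncated path. The data themselves reveal $J$ sooner. Let $\hat J_n$ minimize $E[U_i\mid\mathcal F_n]$, and let $\hat H$ be the least $n$ such that $\hat J_k=J$ for all $k\ge n$.

**Theorem 12.** *Suppose Assumption 1 holds, and let $\alpha\uparrow1$.*

(a) *$\hat H/T$ is bounded in probability.*

(b) *There is $\gamma>0$ such that, for large $T$, every rule that sees only the first $\gamma T$ periods misses $J$ with probability at least $\gamma$.*

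**Proof.** (a) By (2) and $\varepsilon|R_i|\le C$, the maximum of two independent copies of $R$ is stochastically at most $R+C$. Given $\mathcal F_n$, let $V'$ be an independent copy of $V$. Applying this comparison at each state of level $n$ shows that $\min(V,V')$ is conditionally stochastically at least $V-C\alpha^n$. Hence

$$E|V-E[V\mid\mathcal F_n]|\le E|V-V'|\le C\alpha^n.$$

Apply this to each subtree. Doob's inequality then gives, for $\eta>0$,

$$P\Big(\max_i\sup_{k\ge n}|E[U_i\mid\mathcal F_k]-U_i|\ge\eta\Big)\le C\alpha^n/\eta.$$

So $P(\hat H>n)\le C\alpha^n/\eta+P(\Delta\le2\eta)$. Take $\eta$ small, and then $n/T$ large.

(b) Let $n=\lfloor\gamma_1T\rfloor$, with $\gamma_1$ small. For bounded $x$, all thresholds of level $n$ lie in the range of Lemma 1(d). Raising $x$ by $1$ raises them by at most $4$. Since

$$P(R\ge x\mid\mathcal F_n)=1-\prod_{|s|=n}(1-u(x(s))),$$

it follows that $P(R\ge x+1\mid\mathcal F_n)\ge\gamma P(R\ge x\mid\mathcal F_n)$.

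By Lemma 1(a), there is a constant $\Lambda$ such that, with probability at least $1/2$, all $b$ subtrees satisfy $P(|R^{(i)}|\le\Lambda\mid\mathcal F_{n+1})\ge1/2$. On this event, iterating the last inequality shows that each $R^{(i)}$ exceeds any fixed constant with conditional probability at least $\gamma$. The subtrees are conditionally independent and the first costs are bounded. So each decision is optimal with conditional probability at least $\gamma$, and (b) follows. $\square$

## 4. Summary and conclusions

For regular decision trees with independent costs from a fixed continuous distribution of bounded support, three time scales separate as the discount factor tends to one. The data identify the optimal first decision, with high probability, after order $T$ periods. The finite horizon optima stop changing their first decision after about $T\ln\ln T$ periods. A proof of optimality against every possible future is available only after about $T\ln T$ periods. The last two times are determined to within $o_P(T)$, and almost all of the delay between them can be avoided by accepting a vanishing probability of error.

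The results are asymptotic, and $\ln\ln T$ grows slowly. The proofs use both the independence of the costs and the tree structure. They do not cover networks in which paths merge.
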